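# A FINITE DERIVATIVE TEST FOR CONSTRAINED MINIMA OF FUNCTIONS DEFINED BY DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative test is given which is both necessary and sufficient for a feasible point to be a local minimum of a problem with inequality and equality constraints. The problem functions are assumed to be polynomials in a solution of a completely integrable system of polynomial differential equations. This includes formulas built from the elementary functions, at points where each operation is analytic. No constraint qualification is used, and the minimum need not be strict. The order of the test is exponential in a polynomial of the size of the problem, and exponential order is unavoidable. The proof rests on a singly exponential bound for the Łojasiewicz exponent of such functions, where the known bound was doubly exponential. For elementary formulas whose intermediate values at the point are given rational numbers, deciding local minimality is shown to be complete for the universal theory of the reals.

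**1. Introduction.** Since Lagrange, a candidate for a constrained minimum has usually been examined by differentiating the problem functions there. This paper asks when, and at what order, such an examination is conclusive for the following problem.

PROBLEM M. Minimize $f(x)$, $x\in\mathbb R^n$, subject to
$$g_i(x)\ge0,\quad i=1,\dots,m,\qquad h_j(x)=0,\quad j=1,\dots,p.$$

McCormick [1] gave second order conditions which are necessary under two constraint qualifications, and others which are sufficient. His paper ends with a case that they leave undecided.

*Example* 1. Is the origin a local minimum of $(x_1-1)^2+x_2^2$ subject to $-x_1+x_2^2/2\ge0$?

For arbitrary analytic functions no fixed number of derivatives closes the gap, as $0$ and $-x^{2k}$ show. Even for familiar functions, replacing the data by Taylor polynomials can mislead at every order from the second on.

*Example* 2. Minimize $x_2-\log(1+x_1)$ subject to $e^{x_2}-1-x_1=0$.

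The objective vanishes on the feasible set, so the origin is a local minimum. It is not a local minimum of the Taylor truncation of any order $N\ge2$ (see §6).

We consider the following functions. A *chain* is an analytic map $\varphi=(\varphi_1,\dots,\varphi_r)$ satisfying
$$\partial\varphi_k/\partial x_i=P_{ik}(x,\varphi),$$
where the $P_{ik}$ are polynomials and the vector fields $D_i=\partial/\partial x_i+\sum_kP_{ik}(x,y)\,\partial/\partial y_k$ commute. Its *size* is $n+r$, and its *degree* is the largest degree of the $P_{ik}$. A *chain function* of degree at most $d$ is a function $P(x,\varphi(x))$, where $P$ is a polynomial of degree at most $d$. These are Khovanskii's Noetherian functions in the completely integrable case.

Suppose that $v$ is a chain function and that $Y(t)$ solves a polynomial system $Y'=P(Y)$. Then $Y(v(x))$ may be adjoined to the chain by setting $D_iY=(D_iv)P(Y)$, and the fields still commute. Hence a formula with $k$ steps, each an arithmetic operation or one of $\sqrt{\ }$, $\exp$, $\log$, $\sin$, $\cos$, $\arctan$, gives a chain with $r$ and degree $O(k)$ wherever every step is analytic. Solutions of arbitrary polynomial systems of ordinary differential equations may also be used as steps.

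(Throughout, $s\ge2$ bounds the size and $d\ge2$ bounds all degrees. A bound is called *moderate* if it has the form $d^{\,s^C}$ with an absolute constant $C$. In particular it does not depend on the coefficients or on the point considered.)

Warga [2] showed that an analytic constrained minimum is characterized by a penalty function with a sufficiently large exponent. Pham [3] gives hypotheses under which a Taylor polynomial decides unconstrained minimality. For triangular (Pfaffian) chains, which locally include the elementary functions, Gabrielov [4], [5] proved a singly exponential Łojasiewicz inequality and described closures of sets by Taylor polynomials. A finite test of singly exponential order follows from his work in that case.

Without triangularity, Gabrielov and Khovanskii [6] bounded the multiplicity of isolated intersections and posed the nonisolated case as a conjecture. Binyamini and Novikov [7] treated nonisolated intersections, without assuming commutativity, and obtained a Łojasiewicz exponent which is doubly exponential in the number of variables. Elimination algorithms for related power series are given in [8]. Deciding local minimality is NP-hard even for quadratic programs [9]; see also [10].

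In §2 a moderate bound is proved for nonisolated intersections. The intersection is made isolated by adding high powers of the variables, a device of Iomdin [11] and Lê, and the Euler characteristic formula of [6] is applied. The new step is to evaluate that formula *modulo the added exponent*. In §3 the Łojasiewicz inequality is deduced. The necessary and sufficient conditions are given in §4, and the cost of checking them is treated in §5. The examples are taken up again in §6.

**2. Nonisolated intersections.** In this section all functions are complex. Let $\mathcal O$ be the ring of analytic germs at $0\in\mathbb C^n$, with maximal ideal $\mathfrak m$, and let $e(\cdot)$ denote Samuel multiplicity. "Generic" means outside a set of measure zero. The generic conditions below are Borel conditions and are countable in number, so by Fubini's theorem they can be imposed simultaneously.

Three known results will be used.

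MULTIPLICITY SEQUENCE [12], [13]. *Let $0\ne I\subset\mathfrak m$ be an ideal. For large $a$ and $i$, the number $T(a,i)=\dim I^i/(\mathfrak m^aI^i+I^{i+1})$ is a polynomial of degree at most $n-1$. Its part of degree $n-1$ is*
$$\sum_{k=0}^{n-1}c_k(I)\frac{a^k\,i^{\,n-1-k}}{k!\,(n-1-k)!},$$
*where the $c_k(I)$ are nonnegative integers. If $I=(F_1,\dots,F_n)$, then for generic $t\in\mathbb C^{n-1}$,*
$$c_0(I)=\dim\mathcal O/(\mathfrak a+(F_n)),\qquad \mathfrak a=(F_1-t_1F_n,\dots,F_{n-1}-t_{n-1}F_n):I^\infty.\tag{1}$$

Next let $Y\subset\mathbb C^R\times\mathbb C$ be semialgebraic, with last coordinate $\varepsilon$. Let $\varrho\ge0$ be a continuous subanalytic function near $0\in\mathbb C^R$ which vanishes only at $0$. The *Milnor fibre* $\mathcal M(Y)$ is
$$Y\cap\{\varrho<\delta,\ \varepsilon=\eta\},\qquad 0<\eta\ll\delta\ll1.$$
By Hardt triviality [14] for the map $(\varrho,\eta)$, the inclusions obtained by changing $\delta$, or by replacing $<$ with $\le$, are homotopy equivalences once $\eta$ is small. The neighborhoods given by two functions $\varrho$ can be nested alternately. Thus the homotopy type does not depend on $\varrho$.

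LÊ'S FORMULA [15], [16]. *Let $X$ be an algebraic hypersurface of $\mathbb C^R\times(\mathbb C\setminus0)$ which is smooth and on which $\varepsilon$ is a submersion. Let $\ell_1,\dots,\ell_R$ be generic linear forms on $\mathbb C^{R+1}$. For $0\le i<R$, let $\Gamma_i$ consist of the points of $X$ where $\ell_1=\dots=\ell_i=0$ and where $d\varepsilon,d\ell_1,\dots,d\ell_{i+1}$ are dependent on the tangent space of $X$. Near the origin each $\Gamma_i$ is empty or a curve, and*
$$\chi(\mathcal M(X))=\sum_{i=0}^{R-1}(-1)^{R-1-i}\,\#\mathcal M(\Gamma_i).\tag{2}$$

Finally, let $\mathbb K$ be the field of Puiseux series in $\varepsilon$ over $\mathbb C$. For an irreducible $n$-dimensional subvariety $W$ of a torus over $\mathbb K$, the closure of the set of valuations of its points is an $n$-dimensional rational polyhedral complex, $\operatorname{trop}W$. Each maximal cell $\sigma$ carries a positive integer weight $m_\sigma$. Let the columns of $B_\sigma$ be a basis of the lattice parallel to $\sigma$.

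STABLE INTERSECTION [17], [18, §3.6]. *Let $\pi$ be a monomial map onto $(\mathbb K^*)^n$ whose matrix $\Pi$ is surjective on lattices. For generic $\gamma\in(\mathbb C^*)^n$, the set $W\cap\pi^{-1}(\gamma)$ is finite. The valuations of its points, with multiplicities, are obtained by intersecting $\operatorname{trop}W$ with $\Pi^{-1}(v)$, giving a point of $\sigma$ the weight $m_\sigma|\det\Pi B_\sigma|$, and letting $v\to0$ along a generic ray.*

The first lemma is an algebraic form of the Lê–Iomdin formula.

LEMMA 1. *If $0\ne I\subset\mathfrak m$, then $e(I+\mathfrak m^b)=\sum_kc_k(I)b^k$ for all large $b$.*

*Proof.* The Artin–Rees lemma in the ring $\bigoplus I^i$ gives $b_0$ such that
$$\mathfrak m^{a+b_0}I^i\cap I^{i+1}\subset\mathfrak m^aI^{i+1}\quad\text{for all }a,i.$$
Let $b\ge b_0$ and $J=I+\mathfrak m^b$. Induction on $i\le l$ gives $J^l\cap I^i=\sum_{j=i}^l\mathfrak m^{b(l-j)}I^j$. Filtering by the powers of $I$, we obtain
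$$\dim\mathcal O/J^l=\sum_{i<l}T(b(l-i),i).$$
The terms with $i$ bounded are $O(l^{n-1})$, since $I\ne0$. For large $b$ the others are given by the polynomial. The sum is therefore $\big(\sum_kc_k(I)b^k\big)l^n/n!+O(l^{n-1})$. ∎

Call a point of $\mathbb K^R$ *small* if each of its coordinates is zero or has positive valuation.

LEMMA 2. *Let $V\subset\mathbb K^R\times\mathbb K^n$, $n\le R$, be defined by polynomials of degree at most $D\ge2$, and let $\nu\ge1$. For generic $\gamma\in\mathbb C^n$, consider the small points $\xi$ such that*
$$(\xi,\gamma_1\xi_1^\nu,\dots,\gamma_n\xi_n^\nu)\in V.$$
*If their number is finite, it is congruent modulo $\nu$ to an integer of absolute value at most $D^{O(R^3)}$. This bound is independent of $\nu$ and of the coefficients.*

*Proof.* Write $(\xi,z)$ for the coordinates. Treat separately the $2^R$ possible sets of vanishing coordinates of $\xi$, putting $z_j=0$ when $\xi_j=0$. After decreasing $R$ and $n$, we may work in the torus. We must count the small points in the fibre over $\gamma$ of $\pi=(z_j/\xi_j^\nu)_j$. By Bézout's inequality, the degrees of the components of $V$ have sum at most $D^{2R}$.

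A component on which $\pi$ is not dominant misses the generic fibre. A component of dimension greater than $n$ has fibres with no isolated points in the valuation topology. Since smallness is an open condition and the count is finite, such a component contributes nothing. The remaining components have dimension $n$, and their generic fibres are reduced and disjoint. Fix one of them, $W$, of degree $\omega$. The case $n=0$ is trivial.

By stable intersection, $W$ contributes
$$\sum_{\sigma\in\mathcal S}m_\sigma\,|\det(B^z_\sigma-\nu B^\xi_\sigma)|\equiv\sum_{\sigma\in\mathcal S}\pm\, m_\sigma\det B^z_\sigma\pmod\nu.\tag{3}$$
Here $B^z_\sigma$ and $B^\xi_\sigma$ consist of the rows belonging to $z$ and to $\xi_1,\dots,\xi_n$. The set $\mathcal S$ consists of certain maximal cells, each meeting one fixed affine space $\Pi^{-1}(v)$ transversally at an interior point. Distinct cells of $\mathcal S$ therefore have distinct affine spans.

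Consider a cell with $\det B^z_\sigma\ne0$. Translate $W$ in the torus so that $0$ is interior to $\sigma$, and apply stable intersection to the projection onto $z$. This shows that $m_\sigma|\det B^z_\sigma|\le\omega$.

For each $i$, some nonzero polynomial in $(z,\xi_i)$ of degree at most $\omega$ vanishes on $W$. Two of its terms have equal valuation throughout $\sigma$. The resulting affine relation must involve $\operatorname{val}\xi_i$, because $\det B^z_\sigma\ne0$. So on $\sigma$, $\operatorname{val}\xi_i$ is one of at most $(\omega+1)^{2(n+1)}$ affine functions of $\operatorname{val}z$. Cells of this kind thus have at most $(\omega+1)^{2(n+1)R}$ different affine spans.

The right side of (3) is therefore at most $\omega(\omega+1)^{2(n+1)R}$ in absolute value. Summing over the components and the sets of vanishing coordinates completes the proof. ∎

THEOREM 1 (Multiplicity bound). *Let $I\ne0$ be generated by chain functions $F_1,\dots,F_n$ which vanish at $0$. Then $\sum_kc_k(I)$ has a moderate bound.*

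*Proof.* Put $Q=(n+r+1)^n$, and let $\nu$ be a large integer. Regard $F=(F_1,\dots,F_n)$ as a polynomial map in $(x,y)$.

(i) *An isolated zero.* For a generic $n\times n$ matrix $A$ and generic $\gamma\in\mathbb C^n$, let
$$H(x,y)=F(x,y)-A\,(\gamma_1x_1^{\nu+Q},\dots,\gamma_nx_n^{\nu+Q})^T.$$
Up to an invertible matrix, the components of $H(x,\varphi(x))$ are $n$ generic combinations of the $F_i$ and the $x_j^{\nu+Q}$. They generate a reduction of $I+\mathfrak m^{\nu+Q}$. By Lemma 1 they have an isolated zero at $0$ of multiplicity
$$\mu=\sum_kc_k(I)(\nu+Q)^k\equiv\sum_kc_k(I)Q^k\pmod\nu.\tag{4}$$
We shall show that $\mu$ is also congruent to an integer whose absolute value has a moderate bound, independent of $\nu$. For large $\nu$ the two integers must be equal, and the theorem follows. Steps (ii) and (iii) adapt the argument of [6].

(ii) *The sets of given multiplicity.* Since the $D_i$ commute, each point $(x,y)$ lies on an integral manifold, or leaf, with local coordinates $x$. Let $\mathcal J$ be the space of polynomial maps $\mathbb C^n\to\mathbb C^n$ of degree at most $Q$, and let $S\in\mathcal J$. Define $Z_q$ as the set of $(x,y,\varepsilon)$ such that $H-\varepsilon S(x)$, restricted to the leaf through $(x,y)$, has multiplicity at least $q$ there.

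An ideal $\mathfrak b$ has colength at least $q$ exactly when $\dim\mathcal O/(\mathfrak b+\mathfrak m^q)\ge q$. This is a rank condition on the Taylor coefficients of order less than $q$ of its generators. Hence $Z_q$ is algebraic.

In the same way, the maps in $\mathcal J$ of multiplicity greater than $Q$ at $0$ form an algebraic cone $\Sigma$. A nonzero map $(P(x_1),\dots,P(x_n))$ with $\deg P\le n+r+1$ has multiplicity at most $Q$. So $\Sigma$ meets a linear space of dimension $n+r+2$ only at zero, and has codimension at least $n+r+2$. For fixed $(x,y,\varepsilon)$ with $\varepsilon\ne0$, the map taking $S$ to the $Q$-jet of $H-\varepsilon S$ along the leaf is an affine bijection of $\mathcal J$. Counting dimensions, for generic $S$ the set $Z_{Q+1}$ has no point with $\varepsilon\ne0$.

For $q\le Q$, the set $Z_q$ is defined by minors of order at most $Q^n$. Their nonzero entries are components of $D^\alpha(H-\varepsilon S)/\alpha!$ with $|\alpha|<Q$. Put
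$$z_j=\gamma_jx_j^\nu.\tag{5}$$
The entries are then polynomials in $x,y,\varepsilon$ and the products $x_jz_j$, of total degree at most $Qd$ in $(x,y,z,\varepsilon)$. Their coefficients depend on $\nu$ but not on $\gamma$. The common zeros of the minors in $(x,y,z,\varepsilon)$-space are those of $2n+r+2$ generic linear combinations of them. Call the vector of these combinations $\psi$. Its degree is at most $D=Q^{n+1}d$.

After the substitution (5), $\partial(x_jz_j)/\partial x_j=(\nu+1)z_j$. So the first derivatives of $\psi$ are also polynomials of degree at most $D$ in $(x,y,z,\varepsilon)$, with coefficients independent of $\gamma$.

(iii) *Euler characteristics.* Put $w=(x,y-\varphi(0))$. Near $w=0$ choose holomorphic coordinates $(x,t)$ in which the leaves are $t=\text{const}$ and the graph of $\varphi$ is $t=0$. Let
$$U=\{\max(|x|^{\mu+1},|t|)<\delta\}.$$
On the leaf $t=0$ we have $|H|\ge c|x|^\mu$ for some $c>0$. By Rouché's theorem, for $0<\eta\ll\delta\ll1$ the map $H-\eta S$ has exactly $\mu$ zeros, counted with multiplicity, on each leaf of $U$.

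Integrate the multiplicity over $U$ with respect to the compactly supported Euler characteristic $\chi_c$, first along the leaves [14]. The ball $|t|<\delta$ and the set $U$ both have $\chi_c=1$. On open subanalytic subsets of $\mathbb C^{n+r}$, Poincaré duality gives $\chi_c=\chi$. Writing $Y_q$ for the complement of $Z_q$, we obtain
$$\mu=\sum_{q=1}^Q\chi_c\big(Z_q\cap(U\times\{\eta\})\big)=\sum_{q=1}^Q\big(1-\chi(\mathcal M(Y_q))\big).\tag{6}$$

(iv) *A smooth hypersurface.* Fix $q$, and regard $\psi$ as a function of $(w,\varepsilon)$ through (5). With new variables $\lambda\in\mathbb C^{2n+r+2}$ and an integer $k$, let
$$X=\{(w,\lambda,\varepsilon):\ \lambda^T\psi(w,\varepsilon)=\varepsilon^k,\ \varepsilon\ne0\}.$$
Since $\psi\ne0$ on $X$, this hypersurface is smooth and $\varepsilon$ is a submersion on it. The part of $X$ with $|w|\le\delta$, $|\lambda|\le\delta$ and $\varepsilon=\eta$ projects onto
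$$\{w:\ |w|\le\delta,\ |\psi(w,\eta)|\ge\eta^k/\delta\}.$$
The projection has convex fibres and the continuous section $\lambda=\eta^k\bar\psi/|\psi|^2$, so it is a homotopy equivalence.

By Hardt triviality, $\{|w|\le\delta,\ |\psi|\ge\tau\}$ is a deformation retract of $\{|w|\le\delta,\ \psi\ne0\}$ whenever $0<\tau<\tau_0(\delta,\eta)$, for some positive semialgebraic function $\tau_0$. There is a $k_0$, independent of $\delta$, such that for each $\delta$ we have $\tau_0(\delta,\eta)\ge\eta^{k_0}$ for small $\eta$. Taking $k>k_0$ makes $\mathcal M(X)$ homotopy equivalent to $\mathcal M(Y_q)$.

(v) *The count.* Apply (2) to $X$, with $\xi=(w,\lambda)$ and $R=3n+2r+2$. The equations of $\Gamma_i$ are the equation of $X$, some linear equations, and minors which are linear in the gradient of $\lambda^T\psi$ with respect to $\xi$. By (ii), they are polynomials of degree at most $D+1$ in $(\xi,z)$, with coefficients in $\mathbb K$ independent of $\gamma$. The term $\varepsilon^k$ is now a coefficient, so $k$ does not affect the degree.

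The points of $\mathcal M(\Gamma_i)$ correspond to the Puiseux expansions in $\varepsilon$ of the branches of $\Gamma_i$ through the origin. These are the small solutions of the equations under the substitution (5). By Lemma 2, (2) and (6), $\mu$ is congruent modulo $\nu$ to an integer of absolute value at most
$$Q\big(1+R(D+1)^{O(R^3)}\big)\le d^{\,O(s^3)}\,2^{O(s^5\log s)}.$$
This bound is moderate, and comparison with (4) proves the theorem. ∎

**3. Growth along arcs.** An arc is a nonconstant analytic germ $x(\tau)$ at $\tau=0$. The symbol $\operatorname{ord}$ denotes order of vanishing in $\tau$. For a vector it is the least order of a component.

LEMMA 3. *There is a moderate $\beta$ with the following property. Let $F_1,\dots,F_{n-1}$ be chain functions, $n\ge2$, which vanish on an arc with $x(0)=0$ and have independent gradients on it for small $\tau\ne0$. Let $v$ be a chain function which vanishes at $0$ but not identically on the arc. Then $\operatorname{ord}v\le\beta\operatorname{ord}x$.*

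*Proof.* Let $A$ be the Jacobian matrix of $F=(F_1,\dots,F_{n-1})$ with respect to $x_1,\dots,x_{n-1}$. After renumbering the variables, $\Delta=\det A$ does not vanish identically on the arc. Put $F_n=\Delta^2v^3$ and $I=(F_1,\dots,F_n)$. Since $\deg F_n\le7sd$, Theorem 1 gives a moderate bound for $c_0(I)$.

Take $t$ as in (1). We move the arc into the set $F=tF_n$ by the method of Tougeron's implicit function theorem. With $\Delta$, $v$ and $A$ evaluated at $x(\tau)$, put
$$\tilde x=x(\tau)+\Delta v^2\,(\zeta,0),\qquad\zeta\in\mathbb C^{n-1}.$$
Then
$$F(\tilde x)=\Delta v^2A\zeta+\Delta^2v^4\,\Phi(\tau,\zeta),\qquad F_n(\tilde x)=\Delta^2v^3\,\Theta(\tau,\zeta),$$
where $\Phi$ and $\Theta$ are analytic and $\Theta(0,\zeta)=1$. Multiply the equation $F(\tilde x)=tF_n(\tilde x)$ by $\operatorname{adj}A$ and divide by $\Delta^2v^2$. It becomes
$$\zeta+v^2(\operatorname{adj}A)\Phi=v\,\Theta\,(\operatorname{adj}A)\,t.$$
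Since $v$ vanishes at $\tau=0$, this has an analytic solution $\zeta(\tau)$ with $\zeta(0)=0$.

We have $\operatorname{ord}\tilde x=\operatorname{ord}x$ and $\operatorname{ord}v\le\operatorname{ord}F_n(\tilde x)<\infty$. The branch traced by $\tilde x$ therefore lies in the zero set of $\mathfrak a$. By (1), $c_0(I)$ is at least the order of $F_n$ on the normalization of this branch. That order is at least $\operatorname{ord}F_n(\tilde x)/\operatorname{ord}\tilde x\ge\operatorname{ord}v/\operatorname{ord}x$. ∎

From here on the functions are real. Lemma 3 applies to their complexifications at any point of their domain.

LEMMA 4. *There is a moderate $\beta$ such that, for any chain functions $u,v$, some $a\in\mathbb R^n$ has the following property. Put $\tilde u=ue^{a^Tx}$. Suppose that along an arc $u$ and $v$ vanish exactly at $\tau=0$, and that $\nabla v$ is a multiple of $\nabla\tilde u$ for $\tau>0$. Then $\operatorname{ord}v\le\beta\operatorname{ord}u$.*

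*Proof.* By Sard's theorem choose a regular value $a$ of
$$\Psi(x,\kappa)=\kappa\,\nabla v/v-\nabla u/u,\qquad uv\ne0,\quad\kappa\in\mathbb R.$$
Along the arc, $\kappa(\tau)=(\log|\tilde u|)'/(\log|v|)'$ is analytic at $\tau=0$, since numerator and denominator both have simple poles. The hypothesis on the gradients gives $\Psi(x(\tau),\kappa(\tau))=a$.

The components of $uv(\Psi-a)$ are $n$ chain functions of degree at most $3d$ in the $n+1$ variables $(x,\kappa)$. They vanish on the arc $(x(\tau),\kappa(\tau))$, and their gradients are independent there for $\tau\ne0$. Apply Lemma 3 at the initial point of this arc, and note that $\operatorname{ord}(x-x(0),\kappa-\kappa(0))\le\operatorname{ord}u$. ∎

THEOREM 2 (Łojasiewicz inequalities). *There is a moderate $\beta$ such that the following hold for chain functions $u,v$ near $0$.*

(i) *If $v>0$ wherever $u>0$, then for some $c>0$ we have $v\ge cu^\beta$ at all points near $0$ where $u>0$.*

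(ii) *If $v(0)=0$ and $v$ takes positive values arbitrarily near $0$, then for some $c>0$ there is an arc from $0$ on which $v\ge c|x|^\beta$ for small $\tau\ge0$.*

*Proof.* (i) Work in a small closed ball $|x|\le\rho$, and replace $u$ by $(\rho^2-|x|^2)u$. We may assume that $u$ is positive somewhere in the ball. Take $\tilde u$ from Lemma 4. For small $t>0$ the level set $\tilde u=t$ is nonempty, compact, regular, and interior to the ball. The minimum $v_t$ of $v$ on it is positive.

By subanalytic choice and Puiseux's theorem, minimizers can be chosen along an arc, with $t$ a power of $\tau$. Either $v_t$ has a positive limit as $t\to0$, or the multiplier rule shows that Lemma 4 applies. In both cases $v_t\ge ct^\beta$ for small $t$. Compactness takes care of the remaining values of $t$, and $e^{a^Tx}$ is bounded above and below by positive constants.

(ii) Take $u=|x|^2$ in Lemma 4, and work in a small ball. By curve selection, the maximum of $v$ on the level set $\tilde u=t$ is positive for all small $t>0$. Apply Lemma 4 to an arc of maximizers, and double the exponent. ∎

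**4. Necessary and sufficient conditions.** Problem M is said to have *format* $(s,d)$ at $x^*$ if near $x^*$ its functions are chain functions of one chain, all degrees are at most $d$, and $n+r+m\le s$. For an odd integer $L$ put
$$E(x)=\big(f(x)-f(x^*)\big)^L+\sum_{i=1}^m\min(g_i(x),0)^2+\sum_{j=1}^ph_j(x)^2.\tag{7}$$
Let $E_N$ be the same expression with $f,g_i,h_j$ replaced by their Taylor polynomials of degree $N$ at $x^*$.

THEOREM 3 (Finite derivative test). *There is an absolute constant $C$ with the following property. Let Problem* M *have format $(s,d)$ at a feasible point $x^*$. Let $L\ge d^{\,s^C}$ be odd and let $N\ge L^{s^C}$ be even. Then $x^*$ is a local minimum if and only if*
$$E_N(x)+|x-x^*|^N\ge0\quad\text{for all }x\text{ near }x^*.\tag{8}$$
*More precisely, at a local minimum $E\ge0$ near $x^*$. Otherwise there is an arc from $x^*$ on which $E\le-|x-x^*|^{N-1}$ for small $\tau\ge0$.*

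*Proof.* Assume $x^*=0$ and $f(0)=0$. Inactive constraints contribute nothing to $E$ or $E_N$ near $0$, and we discard them. Since $E-E_N=O(|x|^{N+1})$, it suffices to prove the last two assertions. Introduce slack variables $\sigma_i$ and put
$$G(x,\sigma)=\sum_i\big(g_i(x)-\sigma_i^2\big)^2+\sum_jh_j(x)^2.$$
This is a chain function of degree at most $2d$, for a chain of size at most $s$. We have
$$E(x)\le G(x,\sigma)+f(x)^L,\tag{9}$$
with equality at $\sigma_i=\max(g_i(x),0)^{1/2}$. These values of $\sigma_i$ tend to $0$ with $x$.

(i) Suppose $0$ is a local minimum. Near the origin $G>0$ wherever $f<0$. By Theorem 2(i), $G\ge c(-f)^\beta$ at such points, with $\beta$ moderate. For large $C$ we have $L>\beta$. Hence $G+f^L\ge0$ near the origin, and the case of equality in (9) gives $E\ge0$.

(ii) Suppose $0$ is not a local minimum. Then $v=-(G+f^L)$ takes positive values arbitrarily near the origin. Its degree is at most $Ld\le L^2$. Theorem 2(ii) gives an arc on which
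$$E(x)\le-v(x,\sigma)\le-c\,|(x,\sigma)|^{\beta'},$$
where $\beta'\le N-2$ if $C$ is large. On this arc $x\ne0$ for $\tau>0$, because $E(0)=0$. Its projection to $x$ is the required arc. ∎

**5. The cost of the test.** We use the following form of quantifier elimination over the reals [19, Chap. 14]. Suppose a formula has a bounded number of quantifier blocks, $k$ variables, and $l$ integer polynomials of degree at most $D\ge2$ with coefficients of at most $b$ bits. Then an equivalent quantifier-free formula can be computed in time polynomial in its length, in $b$, and in $(lD)^{k^{O(1)}}$. The same bound holds for the degrees and coefficient lengths of the result.

By the *data* of a problem we mean $x^*$, $\varphi(x^*)$, and the coefficients of the polynomials defining the chain and the problem functions.

THEOREM 4 (Decidability). *For problems of given dimensions and format, local minimality of $x^*$ is a computable Boolean combination of sign conditions on integer polynomials in the data. If the data are rational and the input has length $S$, it can be decided in time $2^{S^{O(1)}}$.*

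*Proof.* Take the least admissible $L$ and $N$. They are $2^{S^{O(1)}}$. The Taylor coefficients of $P(x,\varphi(x))$ are $(D^\alpha P)(x^*,\varphi(x^*))/\alpha!$, which are polynomials in the data. For rational data those with $|\alpha|\le N$ can be computed in time $2^{S^{O(1)}}$. With $m$ additional variables for the minima in (7), condition (8) is a formula with two quantifier blocks and degree $2^{S^{O(1)}}$. Quantifier elimination gives both assertions. ∎

Sign information about irrational data cannot be dispensed with, since $0$ minimizes $cx^2$ exactly when $c\ge0$.

For the elementary functions the complexity can be determined exactly. A *rational elementary instance* consists of a straight-line program for $f,g_i,h_j$, a rational feasible point $x^*$, and the values of all steps of the program at $x^*$, which are required to be rational. The program uses rational constants, arithmetic, $\sqrt{\ }$, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$. At $x^*$, divisors must be nonzero and the arguments of roots and logarithms positive. By Lindemann's theorem, each logarithm then has argument $1$ at $x^*$, and each other transcendental step has argument $0$.

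The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential sentences about real polynomials with integer coefficients. Its complement is $\forall\mathbb R$. Solvability of systems of quadratic equations is $\exists\mathbb R$-complete [20], and both classes lie in PSPACE [21].

We also need a consequence of the arithmetic-geometric mean iteration [22], [23, Chap. 7]. On fixed neighborhoods of $1$ and $0$ respectively, $\log$ and $\arctan$ are approximated to within $2^{-2^k}$ by straight-line programs using only arithmetic and square roots, and these programs can be written down in time polynomial in $k$. Approximations of such accuracy were used to remove real constants from computations in [24].

THEOREM 5 (Elementary problems). *Deciding local minimality for rational elementary instances is $\forall\mathbb R$-complete. In particular it is in* PSPACE. *It reduces in polynomial time to deciding whether the origin is a local minimum of a linear function subject to homogeneous quadratic equations.*

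*Proof.* (i) Quadratic equations $q_j(y)=0$ have no real solution exactly when the origin is a local minimum of $-t$ subject to the homogenized equations $t^2q_j(y/t)=0$. This proves hardness. It also proves the last assertion, once membership in $\forall\mathbb R$ is known.

(ii) Let an instance of length $S$ be given, with $x^*=0$. Its format is $(O(S),O(S))$, so we can take $L,N\le2^{S^{O(1)}}$ in Theorem 3. Put $M(t)=\min_{|x|\le t}E_N(x)$. That theorem shows that for all sufficiently small $t>0$,
$$M(t)>-t^N\ \text{ at a local minimum},\qquad M(t)<-3t^N\ \text{ otherwise}.\tag{10}$$
By quantifier elimination, each of these two inequalities is equivalent to a sign condition on integer polynomials in $t$ with coefficients of $2^{S^{O(1)}}$ bits. By Cauchy's root bound, those polynomials that are not identically zero have no positive root below $2^{-2^{S^{O(1)}}}$. Hence (10) holds at $t=2^{-2^k}$ when $k$ is a sufficiently large fixed polynomial in $S$.

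(iii) Each step of the program is holomorphic, with Lipschitz constant $2^{O(S)}$, within distance $2^{-O(S)}$ of its arguments at $x^*$. All steps therefore stay in these neighborhoods for complex $x$ with $|x|\le2^{-O(S^2)}$. Errors in individual steps are amplified by at most $2^{O(S^2)}$. Cauchy's estimates give
$$|E-E_N|\le L\,2^{O(S^2N)}|x|^{N+1}$$
on such a ball. After enlarging the polynomial $k$, we have $|E-E_N|\le t^N/2$ for $|x|\le t$.

(iv) Let $\Lambda$ and $\Theta$ approximate $\log$ and $\arctan$ to within $\epsilon=2^{-2^{k'}}$. Introduce a variable for every step of the program, and describe the algebraic steps exactly. Replace $\log$ and $\arctan$ by $\Lambda$ and $\Theta$.

Replace $y=\exp v$ by the requirement that $y$ lie in the fixed neighborhood of $1$ and satisfy $|\Lambda(y)-v|\le\epsilon$. For $\sin v$ and $\cos v$, introduce $y$ in the fixed neighborhood of $0$ with $|\Theta(y)-v/2|\le\epsilon$, and use $2y/(1+y^2)$ and $(1-y^2)/(1+y^2)$. Each of these requirements has a solution, and every solution gives the true value to within $O(\epsilon)$.

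For $k'$ a sufficiently large polynomial in $S$, every resulting value $\hat E$ of (7) satisfies $|\hat E-E(x)|<t^N/2$ when $|x|\le t$. By (10), the origin fails to be a local minimum exactly when these requirements can be met with
$$|x|^2\le t^2,\qquad\hat E<-2t^N.$$
The numbers $t$, $t^N$, $\epsilon$ and the $L$th power in (7) are obtained by repeated squaring and multiplication. The condition is thus an existential sentence that can be written in polynomial time. ∎

**6. Examples.** In Example 1, $f-f(0)=x_1^2+2g_1$. Put $g_-=\min(g_1,0)$. For odd $L\ge3$,
$$E\ge g_-^2+(2g_-)^L\ge0$$
near the origin. So (8) holds, and the origin is a local minimum.

In Example 2, $h_1=(1+x_1)(e^f-1)$. Hence $E=h_1^2+f^L\ge0$ near the origin for odd $L\ge3$, and (8) holds. On the feasible curve of the problem truncated at order $N$, however, the truncated objective equals
$$\Big(\frac1{(N+1)!}+\frac{(-1)^N}{N+1}\Big)x_2^{N+1}+O(x_2^{N+2}).$$
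For even $N\ge2$ this changes sign, and for odd $N\ge3$ it is negative for small $x_2\ne0$. Plain truncation thus gives the wrong answer at every order $N\ge2$.

Finally, the functions $\varphi_j=x^{2^j}$, $j=1,\dots,k$, form a chain of degree $k$, since $\varphi_j'=2^jx\varphi_1\cdots\varphi_{j-1}$. The problems of minimizing $\varphi_k$ and $-\varphi_k$ both have format $(k+1,k+1)$. Their derivatives at $0$ agree at all orders below $2^k$, yet only the first has a local minimum there. Any derivative test valid for all problems of format $(s,s)$ must therefore have order at least $2^{s-1}$. The best value of $C$ in Theorem 3 is not determined here.
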